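# An Elementary Proof of the Power Guarantee for the Nyström Kernel Two-Sample Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatalic, Letizia, Schreuder and Rosasco showed that a permutation test built on a Nyström approximation of the maximum mean discrepancy (MMD) detects alternatives at the minimax separation rate. We give a short, self-contained proof of their theorem, under the same hypotheses and with an explicit constant. The main step follows a single scalar distance, which contracts in expectation each time a landmark is drawn. The proof uses no matrix concentration inequality, no U-statistic and no comparison of empirical with exact quantiles.

## 1 Introduction

Suppose that we hold two independent samples

$$X_1,\dots,X_{n_X}\overset{\text{i.i.d.}}{\sim}P,\qquad Y_1,\dots,Y_{n_Y}\overset{\text{i.i.d.}}{\sim}Q,$$

labelled so that $n_X\le n_Y$, and must decide whether $P=Q$. The empirical MMD (Gretton et al., 2012) is a standard statistic for this task, but its cost is quadratic in $n=n_X+n_Y$. Chatalic, Letizia, Schreuder and Rosasco (2025), cited below as CLSR, reduce the cost by projecting onto the span of $\ell$ landmarks drawn by leverage scores. Their main theorem says that the resulting permutation test still detects an MMD of order $n_X^{-1/2}$.

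The difficult part of that theorem is to show that the projection keeps the signal. CLSR do this by approximating a whole covariance operator, using a matrix Bernstein inequality. However, the test needs only one vector to survive the projection, namely the difference of the two empirical mean embeddings. We measure, in a suitable norm, how far this vector is from being approximated within a given tolerance. The Cauchy–Schwarz inequality shows that each new landmark removes a fixed fraction of the squared distance on average. The rest of the proof consists of a scalar Chernoff bound, Azuma's inequality in Hilbert space and Markov's inequality. We include the few lines that prove the first two, so none of the papers cited is needed to check the argument.

**Organization of the paper.** Section 2 fixes notation and Section 3 discusses earlier work. Section 4 recalls the test. Section 5 states the theorem and the three lemmas behind it, and the appendices contain the proofs.

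## 2 Background on kernel two-sample testing

Let $\kappa$ be a measurable kernel with separable reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$ and feature map $\phi(x)=\kappa(x,\cdot)$. We assume throughout that

$$0<K:=\sup_x\kappa(x,x)<\infty .$$

The mean embedding of $P$ is $\mu(P)=\int\phi\,dP$, and $\mathrm{MMD}(P,Q)=\|\mu(P)-\mu(Q)\|$. The *power* of a test is its probability of rejecting, taken over the data and all internal randomness.

Let $W_1,\dots,W_n$ be the pooled sample, with the $X_i$ listed first, and put $\phi_i=\phi(W_i)$. Writing $a\otimes a$ for the operator $f\mapsto\langle a,f\rangle a$, define

$$S=\sum_{i=1}^n\phi_i\otimes\phi_i,\qquad \bar C=\frac1n\,\mathbb E S,\qquad d_{\rm eff}(\lambda)=\operatorname{tr}\big(\bar C(\bar C+\lambda I)^{-1}\big).$$

Thus $\bar C$ is the pooled covariance operator and $d_{\rm eff}$ is its effective dimension.

## 3 Related work

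**The original proof.** To control the projection, CLSR combine a matrix sampling inequality (Alaoui and Mahoney, 2015), two operator inequalities of Rudi et al. (2015), and a two-sided estimate of the empirical effective dimension. To control the threshold, they split the squared statistic into a U-statistic and a remainder. They then apply a permutation inequality of Kim et al. (2022) and a quantile lemma of Domingo-Enrich et al. (2023). We keep their division of the error into sampling and projection terms, and use none of these tools.

**Leverage score sampling.** Bounds like our Lemma 5.3 are well known, in the stronger operator norm form (Alaoui and Mahoney, 2015; Rudi et al., 2015; Bach, 2017; Musco and Musco, 2017). Those proofs rest on matrix or operator concentration. Landmarks have been analysed one at a time for randomly pivoted Cholesky (Epperly and Moreno, 2023; see also Epperly, 2026), where the sampling distribution is updated after each draw.

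Our one-step computation is the one used for the randomized Kaczmarz method and for coordinate descent (Strohmer and Vershynin, 2009; Leventhal and Lewis, 2010), whose rates depend on a condition number. What we add is a choice of norm and of convex target set for which this dependence disappears. We have not seen that argument elsewhere.

**Permutation tests.** Concentration and power bounds for the exact permuted MMD appear in Kim (2021), Kim and Schrab (2023), and Maillard and Saumard (2026). They could shorten the threshold analysis of CLSR, but would leave the projection step as it is. Our Lemma 5.5 is not new in substance. It applies the inequality of Pinelis (1994) to the martingale of Serfling (1974), whose results Schneider (2016) extended to kernel embeddings.

## 4 The Nyström permutation test

### 4.1 Landmarks

Given $\lambda>0$, set $\tau=n\lambda$ and $T=S+\tau I$. With $G=(\kappa(W_i,W_j))_{i,j}$, the kernel ridge leverage scores are

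$$s_i=\big(G(G+\tau I)^{-1}\big)_{ii}=\langle\phi_i,T^{-1}\phi_i\rangle. \tag{1}$$

The second equality is the identity $\Phi^*\Phi(\Phi^*\Phi+\tau I)^{-1}=\Phi^*(\Phi\Phi^*+\tau I)^{-1}\Phi$ for $\Phi=[\phi_1,\dots,\phi_n]$.

Scores $\hat s_i=\hat s_i(\lambda)$ are called *$(z,\lambda_0,\eta)$-approximate*, where $z\ge1$, if with probability at least $1-\eta$ we have $s_i/z\le\hat s_i\le zs_i$ for all $i$ and all $\lambda\ge\lambda_0$. Given the data and these scores, $\ell$ landmarks are drawn independently from the pooled sample, index $i$ having probability $p_i=\hat s_i/\sum_j\hat s_j$. (If all scores vanish, any distribution may be used.) Let $\Pi_k$ be the orthogonal projection onto the span of the features of the first $k$ landmarks, with $\Pi_0=0$.

### 4.2 Statistic and threshold

Put $w_i=1/n_X$ for $i\le n_X$ and $w_i=-1/n_Y$ otherwise, so that $\|w\|_2^2\le2/n_X$. For a permutation $\sigma$ of $\{1,\dots,n\}$, define

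$$v_\sigma=\sum_{i=1}^n w_i\phi_{\sigma(i)},\qquad v=v_{\rm id}.$$

Let $\sigma_0={\rm id}$, and let $\sigma_1,\dots,\sigma_{\mathcal P}$ be uniform permutations, independent of each other and of everything else. The test computes $\hat\Psi_j=\|\Pi_\ell v_{\sigma_j}\|$ and sorts these values as $\hat\Psi_{(0)}\le\dots\le\hat\Psi_{(\mathcal P)}$. For a level $\alpha$, set

$$c_\alpha=\lfloor\alpha(\mathcal P+1)\rfloor,\qquad b_\alpha=\lceil(1-\alpha)(\mathcal P+1)-1\rceil=\mathcal P-c_\alpha .$$

The test rejects if $\hat\Psi_0>\hat\Psi_{(b_\alpha)}$. It also rejects with a certain probability in case of equality, which can only increase the power.

## 5 Statistical guarantees

### 5.1 Power guarantee

**Theorem 5.1 (Power of the test).** *Let $\alpha,\beta\in(0,1)$ with $\alpha(\mathcal P+1)\ge1$, and let*

$$\lambda=\frac{16K\log(8/\beta)}{n},\qquad d\ge\max\{d_{\rm eff}(\lambda),\tfrac12\}.$$

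*Draw $\ell\ge8z^2d\log(4n/\beta)$ landmarks using $(z,\lambda_0,\beta/12)$-approximate scores at this $\lambda$, where $\lambda_0\le\lambda$. Then the test has power at least $1-\beta$ whenever*

$$\mathrm{MMD}(P,Q)^2\ge\frac{512K}{n_X}\log\frac{16}{\alpha\beta}. \tag{2}$$

CLSR assume that the eigenvalues of $\bar C$ satisfy $\lambda_i(\bar C)\le a_\gamma i^{-1/\gamma}$ for some $\gamma\in(0,1]$. They state their result in terms of a constant $c_\gamma$ such that $d_{\rm eff}(\lambda)\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$. For $\gamma=1$ one can take $c_\gamma=K$, since $\operatorname{tr}\bar C\le K$. For $\gamma<1$ one can take $c_\gamma=a_\gamma^\gamma/(1-\gamma)$, since $d_{\rm eff}(\lambda)\le\int_0^\infty\min\{1,a_\gamma x^{-1/\gamma}/\lambda\}\,dx$.

Their main theorem is the following special case. We make explicit the value of $\lambda$ at which the scores are computed, which they fix within their proof.

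**Corollary 5.2 (CLSR, Theorem 5.2).** *Let $\beta\in(0,1)$, $\delta=\beta/2$ and $1/(\mathcal P+1)\le\alpha\le1/(2e)$. Assume the eigenvalue decay above, and suppose that $\lambda=16K\log(4/\delta)/n$ satisfies $\lambda_0\le\lambda\le\|\bar C\|$. Draw*

$$\ell\ge4\left(1+\frac{2.4\,z^2c_\gamma\,n^\gamma}{(16K\log(4/\delta))^\gamma}\right)\log\frac{12n}{\delta}$$

*landmarks using $(z,\lambda_0,\delta/6)$-approximate scores at this $\lambda$. Then, with $c=512$, the test has power at least $1-\beta$ whenever*

$$\mathrm{MMD}(P,Q)^2\ge\frac{cK}{n_X}\left(\log\Big(\frac{2e}{\alpha}\Big(\frac2\beta\Big)^{1/c_\alpha}\Big)+\log\frac{16}{\beta}\right).$$

*Proof.* Take $d=c_\gamma\lambda^{-\gamma}$. Then $d\ge d_{\rm eff}(\lambda)\ge\|\bar C\|/(\|\bar C\|+\lambda)\ge1/2$ and $\ell\ge9.6z^2d\log(24n/\beta)$. The separation condition implies (2), so Theorem 5.1 applies. ∎

### 5.2 Ingredients of the proof

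The first lemma is the main step. In it the data are fixed, and only the landmarks are random.

**Lemma 5.3 (Projection error).** *Suppose that $s_i\le Dp_i$ for all $i$, where $D>0$. Then*

$$\mathbb P\big[\|v-\Pi_\ell v\|>2\sqrt\tau\,\|w\|_2\big]\le(1+nK/\tau)\,e^{-\ell/(2D)}.$$

The second lemma allows us to take $D=4z^2d$.

**Lemma 5.4 (Sum of the scores).** *If $d\ge d_{\rm eff}(\lambda)$, then $\mathbb P\big[\sum_is_i>4d\big]\le e^{-\tau d/K}$.*

The third bounds the sampling noise and the permuted statistics. It does not involve the landmarks.

**Lemma 5.5 (Fluctuations).** *Let $\sigma$ be a uniform permutation independent of the data. For $t>0$, each of*

$$\mathbb P\big[\|v-(\mu(P)-\mu(Q))\|\ge t\big]\qquad\text{and}\qquad\mathbb P\big[\|v_\sigma\|\ge t\big]$$

*is at most $2\exp(-n_Xt^2/(32K))$.*

**Remark.** Lemma 5.4 also avoids a faulty step in CLSR. The proof of their Lemma C.5 bounds $|\sum_is_i-d_{\rm eff}(\lambda)|$ by $2|\operatorname{tr}((\bar C+\lambda I)^{-1}(\bar C-S/n))|$. For $\bar C=\operatorname{diag}(\frac12,\frac12)$ and $S/n=\operatorname{diag}(1,0)$, the second quantity is zero and the first is not. By Corollary 5.2, their theorem is unaffected.

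## 6 Conclusion

The power guarantee for the Nyström test depends on approximating one vector, and a scalar contraction is enough for that. The resulting proof covers the full theorem of CLSR, including unbalanced samples, approximate scores and the smallest admissible number of permutations.

## A Quality of the Nyström approximation

### A.1 Proof of Lemma 5.3

Give $\mathcal H$ the equivalent Hilbert norm $|g|=\langle g,T^{-1}g\rangle^{1/2}$, so that $|\phi_i|^2=s_i$ by (1). Put $\rho=\sqrt\tau\,\|w\|_2$, and let $r_k$ minimize $|\cdot|$ over the closed convex set

$$A_k=\{g\in\mathcal H:\ \|(I-\Pi_k)(v-g)\|\le\rho\}.$$

Thus $r_k$ is the smallest correction that brings $v$ within distance $\rho$ of the span of the first $k$ landmarks. These sets increase with $k$.

**Step 1: The correction is correlated with the features.** Fix $k$ and the first $k$ landmarks. Set $f=T^{-1}r_k$ and $q=\sum_if(W_i)^2$. Then

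$$|r_k|^2=\langle f,Tf\rangle=q+\tau\|f\|^2. \tag{3}$$

Minimality of $r_k$ gives $\langle f,g\rangle\ge|r_k|^2$ for every $g\in A_k$. Taking $g=v-\rho f/\|f\|$ and using Cauchy–Schwarz, we get

$$|r_k|^2+\rho\|f\|\le\langle f,v\rangle=\sum_iw_if(W_i)\le\|w\|_2\sqrt q, \tag{4}$$

which is also true if $f=0$. Dropping the first term on the left of (4) gives $\tau\|f\|^2\le q$. Dropping the second gives $|r_k|^2\le\|w\|_2\sqrt q$. Combined with (3), these yield respectively

$$q\ge\tfrac12|r_k|^2\qquad\text{and}\qquad|r_k|\le\|w\|_2. \tag{5}$$

**Step 2: One more landmark.** Suppose that landmark $k+1$ has index $i$. Then $r_k-a\phi_i\in A_{k+1}$ for every real $a$, so

$$|r_{k+1}|^2\le|r_k|^2-2af(W_i)+a^2s_i.$$

If $s_i>0$, choose $a=f(W_i)/s_i$. If $s_i=0$, then $\phi_i=0$ and $f(W_i)=0$, and we choose $a=0$. Average over $i$, and use $s_i\le Dp_i$ and (5):

$$\mathbb E\big[|r_{k+1}|^2\,\big|\,\text{first $k$ landmarks}\big]\le|r_k|^2-\sum_{i:\,s_i>0}\frac{p_i}{s_i}f(W_i)^2\le|r_k|^2-\frac qD\le e^{-1/(2D)}|r_k|^2.$$

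**Step 3: Conclusion.** Iterating from $|r_0|\le\|w\|_2$ gives $\mathbb E|r_\ell|^2\le e^{-\ell/(2D)}\rho^2/\tau$. Since $\|g\|^2\le\|T\|\,|g|^2\le(\tau+nK)|g|^2$, Markov's inequality gives

$$\mathbb P[\|r_\ell\|>\rho]\le(1+nK/\tau)\,e^{-\ell/(2D)}.$$

Finally, $r_\ell\in A_\ell$ implies $\|v-\Pi_\ell v\|\le\rho+\|r_\ell\|$. ∎

### A.2 Proof of Lemma 5.4

Let $\Sigma=\mathbb ES=n\bar C$. Inversion reverses the order of positive invertible operators, so the map $A\mapsto A(A+\tau I)^{-1}=I-\tau(A+\tau I)^{-1}$ preserves the order of positive operators. Hence

$$\sum_is_i=\operatorname{tr}\big(S(S+\tau I)^{-1}\big)\le\operatorname{tr}\big((S+\Sigma)(S+\Sigma+\tau I)^{-1}\big)\le\operatorname{tr}\big((S+\Sigma)(\Sigma+\tau I)^{-1}\big).$$

The right side equals $\sum_i\xi_i+d_{\rm eff}(\lambda)$, where $\xi_i=\langle\phi_i,(\Sigma+\tau I)^{-1}\phi_i\rangle$. The $\xi_i$ are independent, lie in $[0,K/\tau]$, and satisfy $\sum_i\mathbb E\xi_i=d_{\rm eff}(\lambda)\le d$. Put $\theta=\tau/K$. Since $e^x\le1+2x$ on $[0,1]$,

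$$\mathbb P\Big[\sum_is_i>4d\Big]\le\mathbb P\Big[\sum_i\xi_i>3d\Big]\le e^{-3\theta d}\prod_i(1+2\theta\,\mathbb E\xi_i)\le e^{-\theta d}.\qquad∎$$

## B Controlling the fluctuations (proof of Lemma 5.5)

**Step 1: Azuma's inequality in Hilbert space (Pinelis, 1994).** Let $M=\sum_k\Delta_k$ be a finite sum of $\mathcal H$-valued martingale differences. Suppose that $\|\Delta_k\|\le b_k$ for constants with $\sum_kb_k^2\le B^2$. Then

$$\mathbb P[\|M\|\ge t]\le2e^{-t^2/(2B^2)}. \tag{6}$$

To see this, fix $x\in\mathcal H$ and let $U$ be centred with $\|U\|\le b$. Then $\|x+U\|^2\le\|x\|^2+2\langle x,U\rangle+b^2$. The right side lies in the interval with endpoints $(\|x\|\pm b)^2$, and its mean is the midpoint. The function $u\mapsto\cosh\sqrt u=\sum_ju^j/(2j)!$ is increasing and convex on $[0,\infty)$. Bounding it by its chord gives

$$\mathbb E\cosh\|x+U\|\le\tfrac12\cosh(\|x\|-b)+\tfrac12\cosh(\|x\|+b)=\cosh\|x\|\cosh b\le e^{b^2/2}\cosh\|x\|.$$

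Applied conditionally to each increment of $\theta M$, this yields $\mathbb E\cosh\|\theta M\|\le e^{\theta^2B^2/2}$. Markov's inequality with $\theta=t/B^2$ proves (6).

It remains to write both vectors in the lemma as such sums, with $B^2=16K/n_X$.

**Step 2: Sampling noise.** We have $v-(\mu(P)-\mu(Q))=\sum_iw_i(\phi_i-\mathbb E\phi_i)$. The terms are independent and centred, with norms at most $b_i=2\sqrt K\,|w_i|$, and $\sum_ib_i^2\le8K/n_X$.

**Step 3: Permutation noise.** Condition on the data. For $0\le k\le n_X$, the mean of the features not yet drawn,

$$R_k=\frac1{n-k}\sum_{i>k}\phi_{\sigma(i)}=\mathbb E\big[\phi_{\sigma(n)}\,\big|\,\sigma(1),\dots,\sigma(k)\big],$$

is a martingale in $k$. From the definitions,

$$v_\sigma=\frac n{n_X}(R_0-R_{n_X}),\qquad R_{k-1}-R_k=\frac{\phi_{\sigma(k)}-R_k}{n-k+1}.$$

Since $k\le n_X\le n/2$, the vector $v_\sigma$ is a sum of $n_X$ martingale differences, each of norm at most $4\sqrt K/n_X$. ∎

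## C Proof of Theorem 5.1 (main result)

Put

$$t=\sqrt{\frac{32K}{n_X}\log\frac{16}{\alpha\beta}}.$$

Then (2) reads $\mathrm{MMD}(P,Q)\ge4t$, and the bound in Lemma 5.5 equals $\alpha\beta/8$. Since $\tau=16K\log(8/\beta)$ and $n\ge2$, we also have $\sqrt\tau\,\|w\|_2\le t$ and $1+nK/\tau\le n$.

**Step 1: The observed statistic exceeds $t$.** The approximate scores are within a factor $z$ of the exact ones, except with probability $\beta/12$. By Lemma 5.4 and $d\ge1/2$, we have $\sum_is_i\le4d$, except with probability at most $e^{-\tau d/K}\le\beta/8$. When both events hold,

$$s_i\le z\hat s_i=zp_i\sum_j\hat s_j\le4z^2d\,p_i\qquad\text{for all }i.$$

Condition on such data and scores, and apply Lemma 5.3 with $D=4z^2d$. It gives $\|v-\Pi_\ell v\|\le2t$, except with probability at most $ne^{-\ell/(8z^2d)}\le\beta/4$. By Lemma 5.5, $\|v-(\mu(P)-\mu(Q))\|<t$, except with probability at most $\beta/8$. Outside these four exceptional events,

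$$\hat\Psi_0=\|\Pi_\ell v\|>\mathrm{MMD}(P,Q)-3t\ge t.$$

**Step 2: The threshold is at most $t$.** Let $N$ count the indices $1\le j\le\mathcal P$ with $\hat\Psi_j>t$. Whatever the landmarks are, $\hat\Psi_j\le\|v_{\sigma_j}\|$, so Lemma 5.5 gives $\mathbb EN\le\mathcal P\alpha\beta/8$. Since $\alpha(\mathcal P+1)\ge1$, we have $c_\alpha\ge\alpha(\mathcal P+1)/2$, and Markov's inequality gives

$$\mathbb P[N\ge c_\alpha]\le\beta/4.$$

If $N<c_\alpha$, then at most $c_\alpha$ of the values $\hat\Psi_0,\dots,\hat\Psi_{\mathcal P}$ exceed $t$, so $\hat\Psi_{(b_\alpha)}=\hat\Psi_{(\mathcal P-c_\alpha)}\le t$.

By the two steps, $\hat\Psi_0>\hat\Psi_{(b_\alpha)}$ and the test rejects, except with probability at most

$$\frac\beta{12}+\frac\beta8+\frac\beta4+\frac\beta8+\frac\beta4=\frac{5\beta}6<\beta.\qquad∎$$
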